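# Newton's Method for Minimizing Norms over Orbits of Reductive Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a connected Lie group of matrices whose Lie algebra is closed under conjugate transposition. We analyze Newton's method with line search for minimizing $\|gv\|^2$ over $G$, a problem whose infimum need not be attained. We show that Stewart's bound on weighted pseudo-inverses survives the loss of commutativity: the Newton step is bounded by a constant $\kappa$ that does not depend on $v$. Consequently, in exact arithmetic, every step multiplies the excess over the infimum by at most $1-1/(4\kappa^2)$. No trust region, regularization, or assumption on $v$ is needed. For similarity transformations and for operator scaling of matrices of order $p$, we have $\kappa\le p+1$; for other actions $\kappa$ can be exponentially large. If $G$ is a complex algebraic group, the step lengths are bounded, and the infimum is not attained, then every limiting direction of the iteration carries $v$ into the closed orbit in its orbit closure.

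We also determine how far the bound extends in its original form. It holds for every matrix of full column rank if and only if the weights lie in a finitely generated cone of semidefinite matrices. For the scaled projections of semidefinite programming it fails unless the constraint space or its orthogonal complement is zero or is spanned by a definite matrix.

## 1 Introduction

Let $G$ be a connected Lie group of $m\times m$ complex matrices whose Lie algebra is closed under conjugate transposition. Given $v\in\mathbf{C}^m$, we wish to drive $\|gv\|^2$ down to

$$\gamma(v)=\inf_{g\in G}\|gv\|^2. \tag{1.1}$$

If $G$ consists of the diagonal matrices $\exp(-\mathrm{diag}(Ax)/2)$ and $v=\mathbf{1}$ is the vector of ones, then $\|gv\|^2$ is the function $\mathbf{1}^{\mathrm T}\exp(-Ax)$. Stewart [18], and Motzkin before him, minimized this function in order to solve $Ax\ge0$. If $G$ acts on square matrices by similarity, the problem is to make a matrix as nearly normal as possible, as in Eberlein's eigenvalue method [7]. If two copies of $\mathrm{SL}_p$ act on the left and right of a tuple of matrices, the problem is operator scaling [10]. In all three cases the infimum may be approached only as $g$ goes to infinity.

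Newton's method for (1.1) is easily described. Let $\mathcal X$ be the real vector space of Hermitian matrices in the Lie algebra of $G$. One solves the linear least squares problem

$$\min_{X\in\mathcal X}\|v-Xv\| \tag{1.2}$$

and replaces $v$ by $e^{-\alpha X/2}v$, with $\alpha$ chosen by a line search. The difficulty is that (1.2) can become arbitrarily ill conditioned as the iteration proceeds.

In the diagonal case Stewart overcame this difficulty by proving that

$$\sup_D\|(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D\|<\infty, \tag{1.3}$$

where $D$ ranges over the positive diagonal matrices. From (1.3) he deduced, without a rate, that the method reaches the infimum. He also gave an example in which (1.3) fails because the eigenvectors of $D$ are allowed to turn. The weight matrix in (1.2) is $vv^*$, whose eigenvectors turn freely, and so the example suggests that the analysis stops at commutative groups.

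We shall show that it does not. The *solution* of (1.2) is a Hermitian matrix, and in a basis of its own eigenvectors it solves a diagonally weighted problem. It is therefore bounded by a constant $\kappa$ of Stewart's kind. A second application of (1.3) shows that Newton's model always detects a fixed fraction of the excess

$$\delta(v)=\|v\|^2-\gamma(v).$$

Together these facts give our main result: for every starting vector and at every step,

$$\delta(v^{k+1})\le\Bigl(1-\frac1{4\kappa^2}\Bigr)\delta(v^k). \tag{1.4}$$

For complex algebraic groups and bounded step lengths, (1.4) also yields a noncommutative form of Stewart's theorem that the iteration furnishes a maximally positive solution.

Second order methods for noncommutative groups were introduced by Allen-Zhu, Garg, Li, Oliveira, and Wigderson [1] and extended by Bürgisser, Franks, Garg, Oliveira, Walter, and Wigderson [4]. Both confine the step to a trust region. Hirai, Nieuwboer, and Walter [11] use a barrier instead. The iteration bounds in these papers contain the product of $\ln(1/\epsilon)$ and the distance to an $\epsilon$-minimizer. When the infimum is not attained, that distance itself grows like $\ln(1/\epsilon)$.

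For operator scaling of order $p$ to relative accuracy $\epsilon$, with $C=\ln(\|v\|^2/\gamma(v))$, the bound of [4] is of order $p^2(C+\ln(p/\epsilon))\ln(C/\epsilon)$. We obtain $4(p+1)^2(C+\ln(1/\epsilon))$ for the unmodified Newton method. For a trust region step of the kind used in [1], the same analysis gives $4(p+1)(C+\ln(1/\epsilon))$. We know of no earlier global rate for the unmodified method on noncommutative groups. For commutative groups, interior point methods have far better worst case bounds than (1.4) when $\kappa$ is large [5].

The bound (1.3), published in [19], is also due to Dikin [6] and Todd [20]. Passing to a maximal commuting subspace is a classical device in invariant theory [3], and it is used quantitatively in [4]. Our contribution is to let the solution of the Newton equations select the subspace.

Section 2 collects the facts we need. We bound the Newton step in §3, prove (1.4) in §4, and study the direction of divergence in §5. In §6 we compute $\kappa$ for two examples. In §7 we return to Stewart's question about nondiagonal weights and answer it completely. The answer shows that the results of §3 could not have come from a property of the weights alone.

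## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean vector norm or the spectral matrix norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We write $t_+=\max\{t,0\}$ and assume that $\mathcal X\neq\{0\}$.

We use two standard facts about $G$. The first is the polar decomposition [17]: for every $g\in G$ there is an $X\in\mathcal X$ with $g^*g=e^{-X}$. Hence if we set

$$f_v(X)=v^*e^{-X}v=\|e^{-X/2}v\|^2,$$

then

$$\gamma(v)=\inf_{X\in\mathcal X}f_v(X). \tag{2.1}$$

Note also that $\gamma(gv)=\gamma(v)$ for $g\in G$.

The second fact is that all maximal commuting subspaces of $\mathcal X$ are unitarily similar [16, Ch. VI]. Thus there is a single real $m\times n$ matrix $A$ of rank $n$ such that each of them has the form

$$\mathcal A=\{U\,\mathrm{diag}(Ax)\,U^*:\ x\in\mathbf{R}^n\} \tag{2.2}$$

for some unitary $U$. Every element of $\mathcal X$ lies in such a subspace. The matrix $U$ depends on the element, but $A$ does not.

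We need (1.3) in the following explicit form, due to Ben-Tal and Teboulle [2]. Call a set $J$ of $n$ row indices a *basis* if the corresponding submatrix $A_J$ is nonsingular.

**Theorem 1** *For any positive diagonal $D$ and any $b\in\mathbf{R}^m$, the vector $(A^{\mathrm T}DA)^{-1}A^{\mathrm T}Db$ lies in the convex hull of the vectors $A_J^{-1}b_J$, where $J$ runs over the bases.*

Write $P_D=A(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D$, and define

$$\chi=\sup_D\|P_D\|_\infty,\qquad \kappa=\max\{1,\ \sup_D\|P_D\mathbf{1}\|_\infty\}.$$

By Theorem 1 both numbers are finite, and

$$\kappa\le\max\{1,\ \max_J\|AA_J^{-1}\mathbf{1}\|_\infty\}. \tag{2.3}$$

## 3 The Newton step

The second order Taylor polynomial of $f_v$ at zero is

$$\|v\|^2-v^*Xv+\tfrac12\|Xv\|^2=\tfrac12\|v\|^2+\tfrac12\|v-Xv\|^2,$$

which accounts for (1.2). When (1.2) has more than one solution, we take the one nearest the identity in the Frobenius norm. We call this solution the *Newton step* at $v$. If the matrices in $\mathcal X$ have trace zero, it is the usual solution of minimum norm.

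The following theorem extends (1.3). It reduces to (1.3) when $\mathcal X$ and $B$ are diagonal.

**Theorem 2** *Let $B$ be a Hermitian matrix that commutes with every element of $\mathcal X$, and let $v$ be any vector. Among the minimizers of $\|Bv-Xv\|$ over $\mathcal X$, let $X$ be the one nearest $B$ in the Frobenius norm. Then $\|X\|\le\chi\|B\|$. For $B=I$, so that $X$ is the Newton step,*

$$\|X\|\le\kappa. \tag{3.1}$$

**Proof.** For $\eta>0$ let $X_\eta$ be the unique minimizer over $\mathcal X$ of

$$\|Bv-Yv\|^2+\eta\|B-Y\|_{\mathrm F}^2. \tag{3.2}$$

As with any regularized linear least squares problem, $X_\eta\to X$ when $\eta\to0$. It therefore suffices to bound $X_\eta$.

Choose a subspace $\mathcal A$ of the form (2.2) that contains $X_\eta$. Since $B$ commutes with $\mathcal A$, it preserves the joint eigenspaces of $\mathcal A$. By changing the columns of $U$ within these eigenspaces, we may assume that $B=U\,\mathrm{diag}(b)\,U^*$.

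Let $w_i=|(U^*v)_i|^2$. At the point $Y=U\,\mathrm{diag}(Ax)\,U^*$ the function (3.2) has the value

$$\sum_{i=1}^m(w_i+\eta)\bigl(b_i-(Ax)_i\bigr)^2.$$

Now $X_\eta$ belongs to $\mathcal A$ and minimizes (3.2) over the larger space $\mathcal X$. Hence it also minimizes (3.2) over $\mathcal A$. Its eigenvalues are therefore the components of $P_Db$, where $D=\mathrm{diag}(w_i+\eta)$. Both bounds follow. ∎

The group cannot be dispensed with. Suppose that in place of $\mathcal X$ we take the real symmetric matrices of order two with $x_{22}=0$. For $v=(\epsilon\ \ 1)^{\mathrm T}$ the equation $Xv=v$ then has a unique solution, in which $x_{12}=1/\epsilon$.

A bounded step is useful only if it promises a substantial decrease. To measure the promised decrease, set

$$q_v(Y)=\|v\|^2-\|v-Yv\|^2=2v^*Yv-\|Yv\|^2.$$

Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the spectral theorem gives

$$f_v(Y/2)\le\|v\|^2-\tfrac14q_v(Y)\qquad\text{whenever }\|Y\|\le1. \tag{3.3}$$

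The next lemma compares $q_v$ with the excess $\delta(v)$, even though the points that nearly attain the infimum may be arbitrarily far away. The idea is to bound the exponential from below by a piecewise quadratic, whose minimizer is again governed by (1.3).

**Lemma 3** *For every $v$,*

$$\max\{q_v(Y):\ Y\in\mathcal X,\ \|Y\|\le1\}\ \ge\ \delta(v)/\kappa.$$

**Proof.** Let $Z\in\mathcal X$ be arbitrary, and choose a subspace (2.2) containing it. Write $Z=U\,\mathrm{diag}(z)\,U^*$ and $w_i=|(U^*v)_i|^2$. On the column space of $A$ define

$$h(u)=\sum_iw_i(1-u_i)_+^2.$$

Since $e^{-t/2}\ge(1-t/2)_+$ for all $t$,

$$f_v(Z)=\sum_iw_ie^{-z_i}\ge h(z/2). \tag{3.4}$$

We claim that $h$ has a minimizer $u$ with $\|u\|_\infty\le\kappa$. For $\eta>0$ let $u^\eta$ minimize $h(u)+\eta\|\mathbf{1}-u\|^2$ over the column space of $A$. This function is differentiable, and the condition for a minimum is

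$$A^{\mathrm T}D(\mathbf{1}-u^\eta)=0,$$

where $D$ is diagonal with $d_{ii}=w_i+\eta$ if $u_i^\eta<1$ and $d_{ii}=\eta$ otherwise. Thus $u^\eta=P_D\mathbf{1}$, and $\|u^\eta\|_\infty\le\kappa$. For every $u'$ in the column space we have $h(u^\eta)\le h(u')+\eta\|\mathbf{1}-u'\|^2$. Hence any accumulation point $u$ of the $u^\eta$, as $\eta\to0$, has the required properties.

Now set $y=u/\kappa$. For each $i$,

$$2y_i-y_i^2\ \ge\ \frac{1-(1-u_i)_+^2}{\kappa}. \tag{3.5}$$

Indeed, if $u_i\le1$, the right side is $(2u_i-u_i^2)/\kappa$, and (3.5) follows from $\kappa\ge1$. If $u_i>1$, then $1/\kappa<y_i\le1$, so that $2y_i-y_i^2\ge y_i>1/\kappa$.

The matrix $Y=U\,\mathrm{diag}(y)\,U^*$ lies in $\mathcal X$ and has norm at most one. On multiplying (3.5) by $w_i$, summing, and using (3.4), we get

$$q_v(Y)\ge\frac{\|v\|^2-h(u)}{\kappa}\ge\frac{\|v\|^2-f_v(Z)}{\kappa}.$$

Since $Z$ was arbitrary, the lemma follows from (2.1). ∎

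We can now show that a single least squares problem estimates the excess from both sides.

**Theorem 4** *Let $X$ be the Newton step at $v$, and let $\lambda=\|Xv\|$. Then*

$$f_v\Bigl(\frac{X}{2\kappa}\Bigr)\le\|v\|^2-\frac{\lambda^2}{4\kappa} \tag{3.6}$$

*and*

$$\frac{\lambda^2}{4\kappa}\le\delta(v)\le\kappa\lambda^2. \tag{3.7}$$

**Proof.** The normal equations for (1.2) give $v^*Xv=\|Xv\|^2$. Hence

$$q_v(tX)=(2t-t^2)\lambda^2.$$

In particular the maximum of $q_v$ over $\mathcal X$ is $q_v(X)=\lambda^2$, and Lemma 3 gives the right half of (3.7).

By (3.1) the matrix $X/\kappa$ has norm at most one, and $q_v(X/\kappa)\ge\lambda^2/\kappa$. Thus (3.6) follows from (3.3). The left half of (3.7) follows from (3.6), since $f_v\ge\gamma(v)$. ∎

The corresponding estimates in terms of the gradient [4] are quadratic in the norm of the gradient on one side and linear on the other. In (3.7) the two sides have the same order.

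## 4 The convergence of Newton's method

Starting from $v^0=v$, the method passes from $v^k$ to $v^{k+1}$ in three steps.

1. Compute the Newton step $X_k$ at $v^k$.
2. Choose $\alpha_k\ge0$ so that $f_{v^k}(\alpha_kX_k)\le\min_{0\le\alpha\le1}f_{v^k}(\alpha X_k)$.
3. Set $v^{k+1}=e^{-\alpha_kX_k/2}v^k$.

Step 2 permits a search over $[0,1]$. It also permits a search over the whole half line when the minimum there exists. Once $X_k$ has been diagonalized, the function to be searched is a sum of scalar exponentials. The method does not require $\kappa$ to be known.

We shall also consider the *restricted method*, in which $X_k$ minimizes $\|v^k-Xv^k\|$ over $X\in\mathcal X$ subject to $\|X\|\le1$. This is a trust region step of the kind used in [1]. It requires the solution of a convex program in place of a linear system.

**Theorem 5** *Let $\theta=1/(4\kappa^2)$ for Newton's method and $\theta=1/(4\kappa)$ for the restricted method. Then for every $v$ and every $k$,*

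$$\delta(v^{k+1})\le(1-\theta)\,\delta(v^k). \tag{4.1}$$

*Moreover, the $v^k$ converge to a vector $v^\infty$ of least norm in the closure of $Gv$, and*

$$\|v^k-v^\infty\|\le\frac3\theta\,(1-\theta)^{k/2}\sqrt{\delta(v)}. \tag{4.2}$$

**Proof.** All the iterates lie in one orbit and so have the same infimum $\gamma$.

For Newton's method, step 2 does at least as well as $\alpha=1/(2\kappa)$. By (3.6) and (3.7), this choice reduces $\|v^k\|^2$ by at least $\delta(v^k)/(4\kappa^2)$. For the restricted method, step 2 does at least as well as $\alpha=1/2$. By (3.3) and Lemma 3, this choice reduces $\|v^k\|^2$ by at least $\delta(v^k)/(4\kappa)$. This proves (4.1).

Next, since $(v^k)^*v^{k+1}=f_{v^k}(\alpha_kX_k/2)\ge\gamma$, we have

$$\|v^{k+1}-v^k\|^2\le\|v^k\|^2+\|v^{k+1}\|^2-2\gamma\le2\delta(v^k)\le2(1-\theta)^k\delta(v).$$

The sequence is therefore Cauchy. Summing the geometric series and using $1-\sqrt{1-\theta}\ge\theta/2$ gives (4.2). Finally, $\|v^\infty\|^2=\gamma$, and no vector in the closure of $Gv$ has a smaller norm. ∎

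In the diagonal case, with $v^k=\exp(-Ax^k/2)$, the iteration is Stewart's, and (4.1) supplies a global rate for the convergence theorem of [18].

## 5 Diverging to the closed orbit

Although the vectors $v^k$ converge, the transformations that produce them need not. Write $v^k=g_kv$, where

$$g_k=e^{-\alpha_{k-1}X_{k-1}/2}\cdots e^{-\alpha_0X_0/2},$$

and define $S_k\in\mathcal X$ by $g_k^*g_k=e^{-S_k}$. In the diagonal case, started from $v=\mathbf{1}$, we have $S_k=\mathrm{diag}(Ax^k)$. Stewart's purpose was to obtain from this sequence a solution of $Ax\ge0$ with as many positive components as possible.

To state the analogue, we assume in this section that $G$ is a complex algebraic group. The closure of $Gv$ then contains exactly one closed orbit $\mathcal O$. Let us call $S\in\mathcal X$ a *solution* if

$$\lim_{t\to\infty}e^{-tS/2}v \tag{5.1}$$

exists, and a *maximal solution* if the limit lies in $\mathcal O$. For a diagonal group with integer $A$ and $v=\mathbf{1}$, the solutions are the matrices $\mathrm{diag}(Ax)$ with $Ax\ge0$, and the maximal ones are Stewart's maximally positive solutions.

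The existence of maximal solutions is a theorem of Birkes and Richardson [3]. When $\gamma(v)=0$, Hirai and Sakabe [13] have shown that gradient descent diverges toward one. The following theorem makes no assumption on the value of $\gamma(v)$.

**Theorem 6** *Let $G$ be a complex algebraic group, and suppose that the infimum (1.1) is not attained. Let either method of §4 be run with bounded step lengths $\alpha_k\le\bar\alpha$. Then $\|S_k\|\to\infty$, and every accumulation point of $S_k/\|S_k\|$ is a maximal solution.*

**Proof.** We have $f_v(S_k)=\|v^k\|^2\to\gamma(v)$. A bounded subsequence of the $S_k$ would produce a minimizer, so $\|S_k\|\to\infty$. On the other hand, by (3.1) both $\|g_k\|^2$ and $\|g_k^{-1}\|^2$ are at most $e^{\bar\alpha\kappa k}$. Hence

$$\|S_k\|\le\bar\alpha\kappa k. \tag{5.2}$$

Let $S$ be the limit of a subsequence of $S_k/\|S_k\|$. The function $f_v$ is convex on each line through the origin, and $f_v(S_k)\le f_v(0)$. Thus $f_v(tS_k/\|S_k\|)\le f_v(0)$ for $0\le t\le\|S_k\|$. In the limit, $f_v(tS)\le f_v(0)$ for all $t\ge0$. It follows that $v$ has no component along eigenvectors of $S$ with negative eigenvalues. The limit (5.1) therefore exists; call it $\bar v$.

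To locate $\bar v$ we use two results from invariant theory. First, $v^\infty$ has least norm in its own orbit, so by the theorem of Kempf and Ness [15] that orbit is closed. Hence $v^\infty\in\mathcal O$. Since the infimum is not attained, $v\notin\mathcal O$.

Second, $\mathcal O$ is a closed invariant subvariety. By a lemma of Kempf [14, Lemma 1.1], there are a finite dimensional rational representation $\sigma$ of $G$ and a polynomial map $\Phi$ such that

$$\Phi(gu)=\sigma(g)\Phi(u),\qquad\Phi^{-1}(0)=\mathcal O.$$

Give the representation space an inner product that is invariant under the compact group of unitary matrices in $G$. The derivative $d\sigma$ then takes $\mathcal X$ to Hermitian matrices. Consequently the continuous function

$$\varphi(Y)=\ln\|\Phi(e^{-Y/2}v)\|^2=\ln\bigl(\Phi(v)^*e^{-d\sigma(Y)}\Phi(v)\bigr)$$

is convex on each line through the origin, being the logarithm of a positive sum of exponentials there.

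The matrices $g_k$ and $e^{-S_k/2}$ differ by a unitary left factor in $G$. Hence $\varphi(S_k)=\ln\|\Phi(v^k)\|^2$. Since $\Phi(v^\infty)=0$ and $\Phi$ is Lipschitz continuous on bounded sets, (4.2) gives a constant $c$ such that

$$\varphi(S_k)-\varphi(0)\le c-\theta k.$$

For $0\le t\le\|S_k\|$, convexity and (5.2) now yield

$$\varphi\Bigl(\frac{tS_k}{\|S_k\|}\Bigr)-\varphi(0)\le\frac{t(c-\theta k)}{\|S_k\|}\le\frac{tc}{\|S_k\|}-\frac{t\theta}{\bar\alpha\kappa}.$$

Passing to the limit along the subsequence, we obtain

$$\varphi(tS)\le\varphi(0)-\frac{t\theta}{\bar\alpha\kappa}\qquad(t\ge0).$$

Thus $\Phi(\bar v)=0$, and $\bar v\in\mathcal O$. ∎

The proof needs both the bounded step and the linear rate. If it took $\ln^2(1/\epsilon)$ steps to reach accuracy $\epsilon$, the slope in the last inequality would be lost.

## 6 Two examples

In both examples $v=(M_1,\ldots,M_r)$ is a tuple of complex matrices of order $p\ge2$, and $\|v\|^2=\sum_l\|M_l\|_{\mathrm F}^2$. Numbers of steps are to be rounded up.

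First let $G$ act by simultaneous similarity. The elements of $\mathcal X$ are the maps $M_l\mapsto HM_l-M_lH$ with $H$ Hermitian. A Newton step minimizes

$$\sum_l\|M_l-(HM_l-M_lH)\|_{\mathrm F}^2$$

and replaces each $M_l$ by $e^{-\alpha H/2}M_le^{\alpha H/2}$. For a single matrix, the Schur form shows that $\gamma$ is the sum of the squared moduli of the eigenvalues. Thus $\sqrt\delta$ is Henrici's departure from normality [12].

**Corollary 7** *For simultaneous similarity, $\kappa=p-1$. Hence for every tuple and $0<\epsilon<1$, Newton's method achieves $\delta(v^k)\le\epsilon\,\delta(v)$ within $4(p-1)^2\ln(1/\epsilon)$ steps. The restricted method does so within $4(p-1)\ln(1/\epsilon)$ steps.*

**Proof.** The matrices $H=\mathrm{diag}(x)$ with $\sum x_i=0$ give a maximal commuting subspace. The components of $Ax$ are the differences $x_i-x_j$. A basis corresponds to a spanning tree on $\{1,\ldots,p\}$, and the equations $A_Jx=\mathbf{1}$ say that $x$ changes by one across each edge. Therefore $|x_i-x_j|\le p-1$ for all $i$ and $j$, and $\kappa\le p-1$ by (2.3).

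For the reverse inequality, let $M_1$ be the nilpotent Jordan block $N$ and let the other matrices be zero. The Hermitian solutions of $HN-NH=N$ are $\mathrm{diag}(p,\ldots,1)$ plus multiples of $I$. The Newton step thus has norm $p-1$, and $\kappa\ge p-1$ by (3.1). The counts follow from Theorem 5. ∎

In particular, Newton's method takes every matrix, defective or not, to a normal limit with the same eigenvalues. The guaranteed linear rate depends only on the order of the matrix.

The rate for the restricted method is optimal, up to a constant factor in the exponent, among all methods whose steps satisfy $\|\alpha_kX_k\|\le1$. After $k$ such steps the accumulated similarity $T$ has condition number at most $e^{k/2}$. Hence

$$\|TNT^{-1}\|_{\mathrm F}^{p-1}\ge\|TN^{p-1}T^{-1}\|\ge e^{-k/2},$$

so that $\delta(TNT^{-1})\ge e^{-k/(p-1)}$.

For the second example, let $\mathrm{SL}_p\times\mathrm{SL}_p$ act by left and right multiplication. This is operator scaling. The elements of $\mathcal X$ are the maps $M_l\mapsto HM_l+M_lK$, with $H$ and $K$ Hermitian of trace zero.

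**Corollary 8** *For operator scaling, $\kappa\le p+1$. Suppose that $\gamma(v)>0$, and let $C=\ln(\|v\|^2/\gamma(v))$ and $0<\epsilon<1$. Then Newton's method achieves $\|v^k\|^2\le(1+\epsilon)\gamma(v)$ within*

$$4(p+1)^2\bigl(C+\ln(1/\epsilon)\bigr)$$

*steps. The restricted method does so within $4(p+1)(C+\ln(1/\epsilon))$ steps.*

**Proof.** Diagonal $H$ and $K$ give a maximal commuting subspace of dimension $2p-2$. The eigenvalues of its elements are $x_i+y_j$, where $\sum x_i=\sum y_j=0$.

Regard the pair $(i,j)$ as an edge of the complete bipartite graph on $2p$ vertices. The rows belonging to a cycle are dependent. A basis is therefore a forest with $2p-2$ edges, which has exactly two components.

Attach the number $1-x_i$ to the $i$th left vertex and $y_j$ to the $j$th right vertex. The basis equations $x_i+y_j=1$ say that these numbers are constant on each component. Let the two values be $c$ and $c'$, and let the first component have $s$ left vertices and $t$ right vertices. Then

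$$p=\sum_i(1-x_i)-\sum_jy_j=(c-c')(s-t).$$

Since $s-t$ is an integer, $|c-c'|\le p$. Thus $|1-x_i-y_j|\le p$ for every pair $(i,j)$, and (2.3) gives $\kappa\le p+1$. The counts follow from Theorem 5 and the inequality $\delta(v)\le e^C\gamma(v)$. ∎

For integer matrices with $\gamma(v)>0$, the capacity bound of [10] gives $C=O(\ln(p\|v\|))$.

## 7 The limits of the bound

Theorem 2 rests on a relation between the space being fitted and the right-hand side. Stewart asked about a different extension, in which $A$ remains arbitrary and only the class of weights is enlarged. Forsgren and Sporre [8] showed that (1.3) persists for nonnegative combinations of finitely many positive semidefinite matrices. We shall call the set of such combinations a *finitely generated cone*. The next theorem shows that their condition is also necessary.

All matrices in this section are real, and $A$ is no longer tied to a group.

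**Theorem 9** *For a nonempty set $\mathcal W$ of symmetric positive definite matrices of order $m$, the following are equivalent.*

1. *For every $A$ with $m$ rows and full column rank, $\sup_{W\in\mathcal W}\|(A^{\mathrm T}WA)^{-1}A^{\mathrm T}W\|<\infty$.*
2. *For every vector $a\ne0$, $\sup_{W\in\mathcal W}\|Wa\|/a^{\mathrm T}Wa<\infty$.*
3. *The set $\mathcal W$ is contained in a finitely generated cone.*

**Proof.** Under statement 3 there is a fixed matrix $B$ of full column rank such that each $W$ equals $B^{\mathrm T}DB$ for a nonnegative diagonal $D$. Statement 1 follows on applying (1.3) to $BA$ with the weights $D+\eta I$ and letting $\eta\to0$. Statement 2 is the case of statement 1 in which $A$ has one column.

Now suppose that statement 2 holds and statement 3 fails. A sum of finitely generated cones is finitely generated. Hence the sets $\mathcal W\setminus\mathcal K$, with $\mathcal K$ finitely generated, have the finite intersection property, and they all belong to some ultrafilter on $\mathcal W$. Every bounded matrix function of $W$ has a limit along this ultrafilter. The limits below are taken in that sense.

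We first separate the scales of $W$. Put $Q_1=I$. Given a nonzero orthogonal projector $Q_j$, define

$$s_j(W)=\|Q_jWQ_j\|,\qquad E_j=\lim Q_jWQ_j/s_j.$$

Then $E_j$ is positive semidefinite of norm one. Let $R_j$ be the orthogonal projector onto its range, and put $Q_{j+1}=Q_j-R_j$. After $\ell\le m$ stages we have $Q_{\ell+1}=0$, and we set $s_{\ell+1}=0$. Since $Q_{j+1}E_jQ_{j+1}=0$,

$$\lim s_{j+1}/s_j=0. \tag{7.1}$$

The projectors do not depend on $W$. For a unit vector $a$ in the range of $R_j$ we have $a^{\mathrm T}Wa\le s_j$. On applying statement 2 to a basis of that range, we find that $WR_j/s_j$ is bounded on $\mathcal W$.

Let $T_0=0$ and $T_j=R_1+\cdots+R_j$. For a constant $\tau$ define

$$M_j=T_jWT_j-T_{j-1}WT_{j-1}+\tau(s_jT_{j-1}-s_{j+1}T_j).$$

The sum telescopes to give $W=M_1+\cdots+M_\ell$. The matrix $M_j$ is supported on the range of $T_j$. If we split this range into those of $T_{j-1}$ and $R_j$, then by (7.1)

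$$\lim\frac{M_j}{s_j}=\begin{pmatrix}\tau I&F_j\\F_j^{\mathrm T}&E_j\end{pmatrix},\qquad F_j=\lim\frac{T_{j-1}WR_j}{s_j}.$$

Since $E_j$ is positive definite on its range, we may choose $\tau$ so large that all these block matrices are positive definite.

Among the symmetric matrices supported on the range of $T_j$, the $j$th limit is then interior to a simplex whose vertices are positive semidefinite. Let $\mathcal K_j$ be the cone generated by these vertices. The set of $W$ for which $M_j\in\mathcal K_j$ for every $j$ belongs to the ultrafilter. This set is contained in $\mathcal K=\mathcal K_1+\cdots+\mathcal K_\ell$. But $\mathcal W\setminus\mathcal K$ also belongs to the ultrafilter, which is a contradiction. ∎

Theorem 9 leaves open the possibility that a larger family of weights is harmless for particular subspaces. The family of greatest interest comes from semidefinite programming. Let $\mathcal L$ be a subspace of the symmetric matrices of order $p$, and let $\mathcal L^\perp$ be its complement in the trace inner product. For positive definite $S$, let $\Pi_S$ be the projector onto $\mathcal L$ that is orthogonal in the inner product $\mathrm{tr}(SYSZ)$.

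These are the scaled projections associated with the logarithmic barrier. The number $\sup_S\|\Pi_S\|$ is the natural analogue of the constant that governs the linear programming algorithm of Vavasis and Ye [21]. It is finite only in trivial cases.

**Theorem 10** *The projectors $\Pi_S$ are uniformly bounded if and only if one of $\mathcal L$ and $\mathcal L^\perp$ is zero or is spanned by a positive definite matrix.*

**Proof.** The adjoint of $I-\Pi_S$ is the projector onto $\mathcal L^\perp$ associated with $S^{-1}$. Thus $\mathcal L$ and $\mathcal L^\perp$ may be interchanged. If $\mathcal L$ is spanned by a positive definite $C$, then

$$\Pi_SY=\frac{\mathrm{tr}(SCSY)}{\mathrm{tr}(SCSC)}\,C.$$

The quotient is at most $\|C^{-1}\|\|Y\|$ in modulus, because $SCS$ is positive definite. This proves sufficiency.

Now suppose that $\|\Pi_S\|\le\beta$ for all $S$. For a subspace $V\subseteq\mathbf{R}^p$, let $\mathcal F(V)$ be the space of symmetric matrices with range in $V$. We claim that

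$$d(V)=\dim\bigl(\mathcal L\cap\mathcal F(V)\bigr)$$

depends only on the dimension of $V$.

Let $S$ equal $tI$ on $V$ and $I$ on $V^\perp$, where $0<t\le1$. In the corresponding norm, a matrix $Y\in\mathcal F(V)$ has length $t\|Y\|_{\mathrm F}$. Any symmetric matrix has length at least $\sqrt t$ times its Frobenius distance from $\mathcal F(V)$. Since $\Pi_S$ does not increase length, $\Pi_SY$ is within $\sqrt t\,\|Y\|_{\mathrm F}$ of $\mathcal F(V)$. Taking an accumulation point as $t\to0$, we obtain a projector $\Pi_V$ onto $\mathcal L$, of norm at most $\beta$, that maps $\mathcal F(V)$ into itself.

Any projector onto $\mathcal L$ that preserves $\mathcal F(V)$ has trace $d(V)$ on $\mathcal F(V)$. If $V_j\to V$, every accumulation point of the $\Pi_{V_j}$ is such a projector, and hence $d(V_j)\to d(V)$. The subspaces of a given dimension form a connected set, so the claim follows.

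By the separation theorem, one of $\mathcal L$ and $\mathcal L^\perp$ contains a nonzero positive semidefinite matrix. We may assume that $\mathcal L$ does. Let $C$ be such a matrix of least rank $r$, and let $V_0$ be its range. Then $d(V_0)=1$; otherwise we could subtract from $C$ a multiple of an independent matrix in $\mathcal L\cap\mathcal F(V_0)$ and obtain a nonzero semidefinite matrix of lower rank. If $r=p$, this says that $C$ spans $\mathcal L$.

Suppose that $r<p$. For every $V$ of dimension $r$, the space $\mathcal L\cap\mathcal F(V)$ is a line, and it varies continuously with $V$. The set of $V$ for which this line contains a nonzero semidefinite matrix is closed. It is also open, since by the minimality of $r$ such a matrix is definite on $V$. Hence every one of these lines is spanned by a positive semidefinite matrix of rank $r$. If $r=1$, then $\mathcal L$ contains all symmetric matrices of rank one, and $\mathcal L^\perp=\{0\}$.

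It remains to exclude $2\le r<p$. Choose two distinct subspaces of dimension $r$ in a subspace $V'$ of dimension $r+1$. Let $C_1$ and $C_2$ be the corresponding positive semidefinite matrices in $\mathcal L$. Their sum is positive definite on $V'$, so the pencil

$$C_1-t(C_1+C_2)$$

has $r+1\ge3$ real eigenvalues there, counted with multiplicity. At each eigenvalue the pencil is a nonzero member of $\mathcal L$ of rank at most $r$. By the last paragraph it is semidefinite of rank exactly $r$. Thus every eigenvalue is simple and is either the largest or the smallest, which is impossible. ∎

## 8 Conclusions

Stewart's bound does not extend to general weights, nor to the scaled projections of any but the simplest semidefinite programs. It does extend, with no change in the constant, to the Newton equations on an orbit. There it gives a global linear rate for a method that has no parameters to set.

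Our bounds count iterations in exact arithmetic, and we have not analyzed rounding errors. In the examples of §6 each step involves about $p^2$ or $2p^2$ unknowns, so Corollary 7 is not offered as a rival to the QR algorithm. Nor do the results give a polynomial bound for every group. For the action on three-way tensors, the examples of Franks and Reichenbach [9] show that methods with short steps need exponentially many iterations, and by Theorem 5 the constant $\kappa$ is correspondingly large.

Two questions about the method remain. We do not know whether the factor $\kappa^2$ in (1.4) is necessary, or whether the line search recovers the factor $\kappa$ of the restricted method over many steps. And although Theorem 6 shows that every limiting direction is a maximal solution, we have not shown that the directions converge.
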